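# Dimension-Free Superlinear Convergence of Semismooth Newton Methods for Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which risk measures the semismooth Newton methods of Gargiani, Micheli, Tsiamis and Lygeros converge superlinearly at a rate that does not depend on the number of states. We answer this question for all law-invariant coherent risk measures, on Markov decision processes whose transitions have bounded densities with respect to a common distribution. Let $\psi(u)$ be the risk of a unit loss of probability $u$. The two globally convergent methods have a dimension-free superlinear rate if and only if $\psi(u)\to0$ as $u\to0$, which is the Lebesgue property. For every spectral risk measure other than the expectation, the worst-case error after $k$ iterations is $[\Theta(\psi(1/k))]^k$. For general law-invariant measures with bounded dual densities, the first method has error $[O(1/\log k)]^k$, and this order is attained. Without law invariance it can be merely linear. The bounds are global and need no smoothness or nondegeneracy assumption.

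## 1 Introduction

Risk-averse Markov decision processes (MDPs) replace the expectation in the Bellman equation by a coherent risk measure [2]. Every evaluation of the Bellman operator then involves one optimization problem per state-action pair, so it is important to keep the number of iterations small. Gargiani, Micheli, Tsiamis and Lygeros [1] propose three semismooth Newton methods for this purpose, called SNM I, II and III. They prove global convergence of the first two, and local quadratic convergence of all three for conditional value at risk (CVaR).

These local guarantees hold in a neighborhood that depends on the instance. The classical superlinear results for policy iteration likewise concern a fixed instance or require regularity of the problem [3, 4, 5]. Finite termination bounds at fixed discount [6, 7], including the recent ones for robust MDPs [8, 9, 10], grow with the number of states. Mesh-independence results for semismooth Newton methods [12] are local and concern discretizations of one limiting problem. The standard guarantee that is both global and independent of the size of the MDP is the linear rate $\gamma^k$, which value iteration also achieves [2, 11].

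In this work we ask *which risk measures preserve superlinear convergence uniformly in the number of states*. Some condition on the kernel is needed, because on a long deterministic path policy iteration may correct only one state per iteration. We use the concentrability condition of Munos [15], under which all transition distributions are bounded by a multiple of one distribution. Let $R_k$ be the worst-case average contraction factor over $k$ iterations, taken over such MDPs of all sizes. We prove the following.

1. For a law-invariant coherent risk measure, $R_k\to0$ if and only if the measure has the Lebesgue property. This holds for SNM I and II at every discount factor, and for SNM III when $\gamma<1/3$ (Corollary 9).
2. For a spectral risk measure with distortion $\varphi\neq\mathrm{id}$, SNM I has $R_k\asymp\varphi(1/k)$, uniformly in the number of actions as well (Theorems 5 and 6).
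3. For every law-invariant measure dominated by a CVaR, SNM I has $R_k=O(1/\log k)$, and one such measure attains this order. Without law invariance, $R_k$ can stay bounded away from zero (Theorems 4 and 7).
4. The outer iteration of SNM II has $R_k\asymp\psi(1/k)$ for every law-invariant measure (Theorem 8).

To our knowledge, no global superlinear bound independent of the number of states was previously available for these methods, even for CVaR.

The main new estimate is Lemma 2. It shows that law invariance allows all entries of the optimal cost to be replaced by a few quantiles. We combine it with two known ideas. The first is that a fixed gap can matter only during a bounded number of iterations, as in action elimination [6, 7] and in Radzik's analysis of the scalar Newton method [14]. The second is the use of a smoothing step to pass between two norms, as for semismooth Newton methods in function spaces [13].

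Section 2 describes the setting and Section 3 proves the bound common to the three methods. Sections 4–6 treat the methods in turn, and Section 7 translates the rates into iteration counts.

### Notation

We write $\mathbb S^n$ for the probability simplex, $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the infinity norm. Inequalities and absolute values of vectors are entrywise. For $p\in\mathbb S^n$, $p\{v>t\}$ is the $p$-mass of $\{j:v(j)>t\}$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants independent of $k$.

## 2 Risk-Averse Markov Decision Processes

An MDP has $n$ states, at most $m$ actions per state, a discount factor $\gamma\in(0,1)$, a kernel $P(i,a)\in\mathbb S^n$ and stage costs $g(i,a)\in\mathbb R$. A coherent risk-transition mapping has the form
$$\chi(v,p)=\max_{q\in\mathcal P(p)}\langle v,q\rangle, \tag{1}$$
where $\mathcal P(p)\subset\mathbb S^n$ is convex and compact. The maximizers are the subgradients of $\chi(\cdot,p)$ at $v$. The Bellman operator is
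$$(Dv)(i)=\min_a\{g(i,a)+\gamma\chi(v,P(i,a))\},$$
and $D_\pi$ is obtained by fixing $a=\pi(i)$. Both are monotone $\gamma$-contractions. We denote the fixed point of $D$ by $v^*$.

A *distortion* is a concave nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. A jump at $0$ is allowed, and we set $\varphi(u)=1$ for $u>1$. The associated *spectral* risk measure is
$$\chi_\varphi(v,p)=\min_jv(j)+\int_{\min_j v(j)}^\infty\varphi(p\{v>t\})\,dt .$$
It is coherent. If $v(j_1)\ge\dots\ge v(j_n)$ and $U_l=p(j_1)+\dots+p(j_l)$, then
$$\chi_\varphi(v,p)=\langle v,q\rangle,\qquad q(j_l)=\varphi(U_l)-\varphi(U_{l-1}). \tag{2}$$
CVaR at level $\zeta$ corresponds to $\varphi_\zeta(u)=\min\{1,u/\zeta\}$.

We call $\chi$ *law-invariant* if
$$\chi=\max_{\varphi\in\Phi}\chi_\varphi \tag{3}$$
for a nonempty family $\Phi$ of distortions that is closed under pointwise limits and does not depend on $n$ or $p$. By Kusuoka's theorem [16, 17], these are exactly the mappings induced by law-invariant coherent risk measures on $L^\infty$ of a standard atomless probability space.

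The risk of a unit loss of probability $u$ is $\psi(u)=\max_{\varphi\in\Phi}\varphi(u)$. This function is nondecreasing, and concavity of each $\varphi$ gives
$$\psi(u)\ge\min\{u,1\},\qquad \psi(su)\le\max\{1,s\}\,\psi(u)\quad(s,u\ge 0). \tag{4}$$
We say that $\chi$ has the *Lebesgue property* if $\psi(0+)=0$. This is equivalent to the usual definition [17], namely continuity along bounded, almost surely convergent sequences.

An MDP is *$L$-dominated* if there is $\nu\in\mathbb S^n$ such that $P(i,a)\le L\nu$ for all $(i,a)$. The smallest such $L$ is $\sum_j\max_{i,a}P(i,a)(j)$. For example, if a kernel on a general state space has density at most $L$ with respect to a probability measure, then every aggregation of it into finitely many cells is $L$-dominated.

We use the monotone seminorm
$$\|x\|_\chi=\max_{i,a}\chi(|x|,P(i,a))\le\|x\|.$$
For $s\ge0$ we have $|x|\le s\mathbf 1+\|x\|\mathbf 1_{\{|x|>s\}}$. Hence, for law-invariant $\chi$ and an $L$-dominated MDP,
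$$\|x\|_\chi\le s+\|x\|\,\psi(L\nu\{|x|>s\}). \tag{5}$$

## 3 Semismooth Newton Methods

Given $v_k$, let $q_k(i,a)$ be a maximizer in (1) for $(v_k,P(i,a))$, and let $\pi_{k+1}$ satisfy $D_{\pi_{k+1}}v_k=Dv_k$. Ties are broken arbitrarily. Let $T^{v_k}$ and $T^{v_k}_\pi$ be the risk-neutral Bellman operators with kernel $q_k$. The methods of [1] define $v_{k+1}$ as the fixed point of $F_k$, where
$$F_k=T^{v_k}\ \ (\text{SNM I}),\qquad F_k=D_{\pi_{k+1}}\ \ (\text{SNM II}),\qquad F_k=T^{v_k}_{\pi_{k+1}}\ \ (\text{SNM III}).$$
In each case $F_kv_k=Dv_k$. We write
$$x_k=v^*-v_k,\qquad \varepsilon_k=\|x_k\|,\qquad \sigma_k=\|x_k\|_\chi,\qquad H=\frac{\gamma}{1-\gamma}.$$

For fixed $\chi,\gamma,L,m$, the *dimension-free rate* of a method is
$$R_k=\sup\,(\varepsilon_{k+1}/\varepsilon_1)^{1/k}.$$
The supremum is over all $n$, all $L$-dominated MDPs with at most $m$ actions per state, and all runs with $\varepsilon_1>0$. A superscript indicates the method. Normalizing by $\varepsilon_1$ is harmless, since $\varepsilon_1\le2H\varepsilon_0$ by Lemma 1 below.

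The analysis in [1] assumes a quadratic bound on the model error $b_k=|F_kv^*-v^*|$. We estimate this vector through the nonnegative quantities
$$\beta_k(i,a)=\chi(v^*,P(i,a))-\langle v^*,q_k(i,a)\rangle,$$
$$\Delta(i,a)=g(i,a)+\gamma\chi(v^*,P(i,a))-v^*(i).$$

**Lemma 1.** *The following statements hold for every coherent $\chi$.*

*(a) For all three methods, $|x_{k+1}|\le b_k+\gamma\sigma_{k+1}\mathbf 1$. Consequently $(1-\gamma)\sigma_{k+1}\le\|b_k\|_\chi$ and $(1-\gamma)\varepsilon_{k+1}\le\|b_k\|$.*

*(b) For all three methods, $\|b_k\|\le2\gamma\sigma_k$, and so $\varepsilon_{k+1}\le 2H\sigma_k$.*

*(c) For SNM I, $b_k(i)\le\gamma\max_a\beta_k(i,a)$. With $a=\pi_{k+1}(i)$, we have $b_k(i)=\Delta(i,a)$ for SNM II and $b_k(i)=|\Delta(i,a)-\gamma\beta_k(i,a)|$ for SNM III. In both cases $\Delta(i,a)\le2\gamma\sigma_k$.*

*(d) For SNM I and II and $k\ge1$, $\varepsilon_{k+1}\le\gamma\sigma_k\le\gamma\varepsilon_k$.*

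*Proof.* By (1), each of the operators $F$ introduced above satisfies $\|Fv-Fw\|\le\gamma\|v-w\|_\chi$. Statements (a) and (b) follow from the identities
$$x_{k+1}=(v^*-F_kv^*)+(F_kv^*-F_kv_{k+1}),$$
$$F_kv^*-v^*=(F_kv^*-F_kv_k)+(Dv_k-Dv^*).$$

For (c), note that $(T^{v_k}v^*-v^*)(i)=\min_a\{\Delta(i,a)-\gamma\beta_k(i,a)\}$ and $\min_a\Delta(i,a)=0$. The other two formulas are immediate. The bound on $\Delta$ follows from the second identity with $D_{\pi_{k+1}}$ in place of $F_k$.

Statement (d) is the monotonicity argument of [1, 2]. For SNM I and $k\ge1$ we have $v_k=T^{v_{k-1}}v_k\le Dv_k$, which implies $v_k\le v^*$. Since $F_kv_k=Dv_k\ge v_k$, iterating $F_k$ gives $Dv_k\le v_{k+1}\le v^*$. For SNM II all these inequalities are reversed. In both cases $\varepsilon_{k+1}\le\|Dv_k-Dv^*\|\le\gamma\sigma_k$. ∎

For a finite set $Z\subset\mathbb R$, let $G_1,G_2,\dots$ be the lengths of the bounded components of $\mathbb R\setminus Z$. We call them *gaps* and put
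$$\Gamma(s)=\sum_{l:\,G_l\le s}G_l .$$

**Lemma 2.** *Suppose that $p\{v^*\in I\}\le w$ for every component $I$ of $\mathbb R\setminus Z$. Let $\varphi$ be a distortion, let $\|v-v^*\|\le\varepsilon$, and let $q$ be a subgradient of $\chi_\varphi(\cdot,p)$ at $v$. Then*
$$\chi_\varphi(v^*,p)-\langle v^*,q\rangle\le\Gamma(2\varepsilon)+2\varepsilon\varphi(w).$$

*Proof.* The function $\chi_\varphi(\cdot,p)$ is convex and piecewise linear. Its subgradients at $v$ are convex combinations of the vectors (2) given by the orderings compatible with $v$. We may therefore assume that $q$ comes from one such ordering.

Both sides of the claim are then affine in $\varphi$ and involve only finitely many of its values. The piecewise linear interpolant of these values, including those at $0$ and $1$, is a convex combination of functions $\varphi_\zeta$ with $\zeta\in(0,1]$. So it suffices to treat $\varphi=\varphi_\zeta$.

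In that case $0\le q\le p/\zeta$. Moreover, there is $z$ such that $q(j)=p(j)/\zeta$ when $v(j)>z$, and $q(j)=0$ when $v(j)<z$. The left-hand side of the claim equals $\int_{\mathbb R} f(t)\,dt$, where
$$f(t)=\min\{1,p\{v^*>t\}/\zeta\}-q\{v^*>t\}\in[0,1].$$
Using each term of the minimum in turn, we obtain
$$\zeta f(t)\le p\{v^*>t,\ v\le z\}\le p\{t<v^*\le z+\varepsilon\},$$
$$\zeta f(t)\le p\{v^*\le t,\ v\ge z\}\le p\{z-\varepsilon\le v^*\le t\}.$$
Thus $f$ vanishes outside $W=[z-\varepsilon,z+\varepsilon]$.

The components of $\mathbb R\setminus Z$ contained in $W$ contribute at most $\Gamma(2\varepsilon)$ to the integral. If $t\in W$ lies in any other component, that component contains $[z-\varepsilon,t]$ or $[t,z+\varepsilon]$. One of the two bounds then gives $f(t)\le\min\{1,w/\zeta\}=\varphi_\zeta(w)$. Integrating over $W$ completes the proof. ∎

A discrete form of the integral of $f$, with all gaps of $v^*$, is used in [9]. Here far fewer gaps suffice. For an $L$-dominated MDP and an integer $N\ge1$, take the quantiles
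$$Z_N=\big\{\min\{t:\nu\{v^*\le t\}\ge l/N\}:\ 1\le l<N\big\}. \tag{6}$$
Every component $I$ of $\mathbb R\setminus Z_N$ has $\nu\{v^*\in I\}\le1/N$. Lemma 2 therefore applies with $w=L/N$ to all state-action pairs at once, with at most $N-1$ gaps.

To handle the maximum in (3), let $\mathcal N(\delta)$ be the least number of cells in a partition of $\Phi$ into sets of diameter at most $\delta$ for the distance $\int_0^1|\varphi'-\tilde\varphi'|$.

**Lemma 3.** *Let $\chi$ be law-invariant with the Lebesgue property. For $\varphi,\tilde\varphi\in\Phi$, the function $\chi_\varphi(\cdot,p)-\chi_{\tilde\varphi}(\cdot,p)$ is Lipschitz with constant $\int_0^1|\varphi'-\tilde\varphi'|$. Moreover, $\mathcal N(\delta)<\infty$ for every $\delta>0$. If $\psi(u)\le u/\zeta$, then $\mathcal N(\delta)\le 2\cdot4^{\lceil2/(\zeta\delta)\rceil}$.*

*Proof.* Each $\varphi\in\Phi$ is continuous and concave, so $\varphi'$ is a probability density. By (2), the gradients of the linear pieces of $\chi_\varphi-\chi_{\tilde\varphi}$ have $\ell_1$-norm at most $\int|\varphi'-\tilde\varphi'|$. This proves the first claim.

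By Helly's theorem, every sequence in $\Phi$ has a subsequence converging pointwise to a member of $\Phi$. By concavity the derivatives converge almost everywhere, and by Scheffé's lemma they converge in $L^1$. Hence $\Phi$ is compact for our distance.

For the last claim, put $r=\lceil2/(\zeta\delta)\rceil$. Classify $\varphi$ by the nonincreasing sequence $s_l=\lfloor\zeta r\varphi'(l/r)\rfloor\in\{0,\dots,r\}$, $0\le l\le r$, using one-sided derivatives. There are at most $2^{2r+1}$ such sequences. Two functions with the same sequence are at distance at most $\sum_{l=1}^r(s_{l-1}-s_l+1)/(\zeta r^2)\le\delta$. ∎

**Theorem 4.** *Let $\chi$ be law-invariant with the Lebesgue property, and let $\lambda\in(0,1)$ and $\delta\in(0,1/2]$. There is $K=K(\chi,L,m,\lambda,\delta)$ with the following property. If a run of SNM I, II or III on an $L$-dominated MDP satisfies $\varepsilon_{k+1}\le\lambda\varepsilon_k$ for all $k\ge1$, then*
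$$\varepsilon_{k+1}\le\delta^{-K-1}\Big(\frac{14\,\delta}{1-\gamma}\Big)^k\varepsilon_1\qquad\text{for all }k\ge1. \tag{7}$$
*Consequently $R_k^{\rm I}$ and $R_k^{\rm II}$ tend to zero. If $\psi(u)\le u/\zeta$ for some $\zeta\in(0,1]$, they are $O(1/\log k)$.*

*Proof.* Choose an integer $N$ with $\psi(L/N)\le\delta^2$, and use the gaps of $Z_N$. Let $\tau$ be the least integer with $\lambda^\tau\le\delta^2/(4N)$. All iteration indices below are at least $1$.

*Step 1: a truncated error.* Define
$$\eta_k=\min\{\eta\ge\delta\varepsilon_k:\ \nu\{|x_k|>\eta\}\le1/N\}.$$
Then $\delta\varepsilon_k\le\eta_k\le\varepsilon_k$. Let $y_k$ be $x_k$ clipped entrywise to $[-\eta_k,\eta_k]$. By (5) with $s=0$,
$$\|x_k-y_k\|_\chi\le\delta^2\varepsilon_k\le\delta\eta_k,\qquad\text{and so}\qquad\sigma_k\le2\eta_k. \tag{8}$$
The choice of $\tau$ gives
$$4\eta_{k'}\le\delta\eta_k/N\qquad\text{for }k'\ge k+\tau. \tag{9}$$
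Call a number $G$ *visible* at iteration $k$ if $\delta\eta_k/N<G\le4\eta_k$. By (9), a fixed number is visible at no more than $\tau$ iterations.

*Step 2: a bound on $\beta_k$.* Fix $(i,a)$ and omit the argument $P(i,a)$. We have $\langle q_k,v^*-x_k\rangle=\chi(v^*-x_k)$ and $\langle q_k,v^*-2x_k\rangle\le\chi(v^*-2x_k)$. Together with (8), this gives
$$\begin{aligned}\beta_k&\le\chi(v^*)-2\chi(v^*-x_k)+\chi(v^*-2x_k)\\&\le\chi(v^*)-2\chi(v^*-y_k)+\chi(v^*-2y_k)+4\delta\eta_k.\end{aligned}$$
Let $\varphi_k\in\Phi$ attain the maximum in (3) at $v^*-2y_k$, and let $\tilde q$ be a subgradient of $\chi_{\varphi_k}$ there. Then $\chi(v^*-2y_k)=\langle\tilde q,v^*-2y_k\rangle$ and $\chi(v^*-y_k)\ge\langle\tilde q,v^*-y_k\rangle$. Hence $\beta_k\le\chi(v^*)-\langle\tilde q,v^*\rangle+4\delta\eta_k$.

Put $s_k=\chi(v^*)-\chi_{\varphi_k}(v^*)$. Lemma 2 with $\varepsilon=2\eta_k$ yields
$$\beta_k\le s_k+\Gamma(4\eta_k)+8\delta\eta_k. \tag{10}$$

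*Step 3: $s_k$ is rarely large.* The functions $\chi$ and $\chi_{\varphi_k}$ are $1$-Lipschitz and agree at $v^*-2y_k$, so $s_k\le4\eta_k$. Partition $\Phi$ into $\mathcal N(\delta)$ cells of diameter at most $\delta$.

Suppose that $k'\ge k+\tau$ and that $\varphi_k,\varphi_{k'}$ lie in the same cell. The function $\chi_{\varphi_{k'}}-\chi_{\varphi_k}$ is $\delta$-Lipschitz by Lemma 3. It is nonpositive at $v^*-2y_k$ and equals $s_k-s_{k'}$ at $v^*$. Using (9), we get
$$s_k\le2\delta\eta_k+4\eta_{k'}\le3\delta\eta_k.$$
Thus, for each $(i,a)$, the inequality $s_k>3\delta\eta_k$ holds at no more than $\tau\mathcal N(\delta)$ iterations.

*Step 4: averaging over states.* Call state $i$ *exceptional* at iteration $k$ if, for some action $a$, either $s_k(i,a)>3\delta\eta_k$ or $\Delta(i,a)$ is visible. Each state is exceptional at most $2m\tau\mathcal N(\delta)$ times. The $\nu$-masses of the exceptional sets therefore sum over $k$ to at most this number.

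Call iteration $k$ *bad* if a gap is visible or if the exceptional states have $\nu$-mass greater than $1/N$. The number of bad iterations is at most
$$N\tau+2Nm\tau\mathcal N(\delta)\le K:=3Nm\tau\mathcal N(\delta).$$

*Step 5: contraction.* By Lemma 1(a), (b) and (8), every iteration satisfies
$$\|b_k\|\le4\eta_k,\qquad \eta_{k+1}\le\varepsilon_{k+1}\le\frac{4\eta_k}{1-\gamma}. \tag{11}$$
Suppose that $k$ is not bad. Then $\Gamma(4\eta_k)\le\delta\eta_k$. At a nonexceptional state $i$, (10) gives $\beta_k(i,a)\le12\delta\eta_k$ for all $a$. The greedy action at $i$ has $\Delta\le4\eta_k$, and this number is not visible, so $\Delta\le\delta\eta_k$. By Lemma 1(c), $b_k(i)\le12\delta\eta_k$.

Now (5) gives $\|b_k\|_\chi\le12\delta\eta_k+4\delta^2\eta_k\le14\delta\eta_k$. By Lemma 1(a),
$$|x_{k+1}(i)|\le\frac{14\,\delta\eta_k}{1-\gamma}$$
at all nonexceptional states. By (11), the right-hand side is also at least $\delta\varepsilon_{k+1}$. It is therefore an upper bound on $\eta_{k+1}$.

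Using this bound at the iterations that are not bad, and (11) at the others, we get $\eta_{k+1}\le(14/(1-\gamma))^k\delta^{k-K}\eta_1$. This implies (7).

*Step 6: rates.* For SNM I and II we can take $\lambda=\gamma$. Then (7) gives $\limsup_kR_k\le14\delta/(1-\gamma)$ for every $\delta$, so $R_k\to0$.

If $\psi(u)\le u/\zeta$, take $N=\lceil L/(\zeta\delta^2)\rceil$. By Lemma 3, $K\le e^{C/\delta}$ with $C$ independent of $\delta$. For large $k$, choose $\delta=2C/\log k$. Then $K\le\sqrt k$ and $\delta^{-(K+1)/k}\to1$, so $R_k=O(1/\log k)$. ∎

## 4 SNM I

For a spectral risk measure, Lemma 2 controls all state-action pairs directly. This gives an explicit bound that involves neither $n$ nor $m$. Define
$$M=1+\sum_{j\ge0}\min\{1,4H\gamma^j\}=O\Big(\frac1{1-\gamma}\log\frac e{1-\gamma}\Big).$$

**Theorem 5.** *Let $\chi=\chi_\varphi$. On every $L$-dominated MDP and from every starting point, SNM I satisfies*
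$$\varepsilon_{k+1}\le\big(4eH\,\varphi(LM/k)\big)^k\,\varepsilon_1\qquad\text{for all }k\ge1.$$

*Proof.* Fix $N\ge1$ and use the gaps of $Z_N$. Lemmas 1 and 2 give
$$\varepsilon_{t+1}\le H\,\Gamma(2\varepsilon_t)+2H\varphi(L/N)\,\varepsilon_t .$$
Call iteration $t\ge1$ *$N$-slow* if $\varepsilon_{t+1}>4H\varphi(L/N)\varepsilon_t$. For such an iteration, $0<\varepsilon_{t+1}\le2H\,\Gamma(2\varepsilon_t)$, and hence
$$1\le\sum_{l:\,G_l\le2\varepsilon_t}\min\{1,\,2HG_l/\varepsilon_{t+1}\}. \tag{12}$$

We sum (12) over the $N$-slow iterations. For a gap $G_l$ that occurs in the sum, let $t_l$ be the last index with $G_l\le2\varepsilon_{t_l}$. Its contribution at $t=t_l$ is at most $1$. At $t=t_l-1-j$ with $j\ge0$, Lemma 1(d) gives $\varepsilon_{t+1}\ge\gamma^{-j}G_l/2$, so its contribution is at most $\min\{1,4H\gamma^j\}$. Each gap thus contributes at most $M$ in total. It follows that there are at most $M(N-1)$ $N$-slow iterations.

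We may assume $\varepsilon_{k+1}>0$. Let $\rho_1\ge\dots\ge\rho_k$ be the ratios $\varepsilon_{t+1}/\varepsilon_t$, $1\le t\le k$, in decreasing order. With $N=\lceil j/M\rceil$, fewer than $j$ iterations are $N$-slow. By (4),
$$\rho_j\le4H\varphi(LM/j)\le4H\,\frac kj\,\varphi(LM/k).$$
Multiplying these bounds and using $k^k/k!\le e^k$ proves the claim. ∎

The matching lower bound holds for all law-invariant measures and needs only one action.

**Theorem 6.** *Let $\chi$ be law-invariant and different from the expectation, and let $L>1$ and $m\ge1$. There is $c>0$ such that $R^{\rm I}_k\ge c\,\psi(1/k)$ for all $k\ge1$. In particular, $R^{\rm I}_k\asymp\varphi(1/k)$ if $\chi=\chi_\varphi$.*

*Proof.* There is $u_0\in(0,1)$ with $\kappa:=\psi(u_0)/u_0>1$. Put
$$c_0=\min\{u_0,(L-1)/2\},\qquad u=c_0/k,$$
$$a_+=\psi(u),\qquad a_-=1-\psi(1-u),\qquad \theta=\gamma(a_+-a_-)/2.$$
By (4), $0\le a_-\le u\le a_+/\kappa$. Therefore $\theta\ge\frac12\gamma(1-1/\kappa)c_0\,\psi(1/k)$.

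Take states $0,\dots,k+2$, each with one action. States $0$ and $1$ move to $0$, at costs $0$ and $1$ respectively. State $j\ge2$ moves to $j-1$ with probability $u$ and to $0$ otherwise, at cost
$$g(j)=-\tfrac12\gamma(a_++a_-)\theta^{j-2}<0.$$
The MDP is $L$-dominated, since $1+(k+1)u\le L$.

When $v(0)=0$, the worst-case distribution at state $j\ge2$ gives weight $a_+$ to $j-1$ if $v(j-1)>0$, and weight $a_-$ if $v(j-1)<0$. Hence $v^*(0)=0$ and $v^*(j)=\theta^{j-1}$ for $j\ge1$.

Start from $v_0(0)=0$ and $v_0(j)=-1$ for $j\ge1$. Suppose that $v_t(j)=v^*(j)$ for $j\le t$ and $v_t(j)<0$ for $j>t$, as is the case for $t=0$. The next iteration uses $a_+$ at states $2,\dots,t+1$ and $a_-$ at all later states. Solving the triangular system shows that the same property holds for $t+1$, and that $v_{t+1}(t+2)=-\theta^{t+1}$. Thus $\varepsilon_{k+1}\ge2\theta^{k+1}$.

Finally, $x_1(0)=x_1(1)=0$ and $x_1(j)=2\theta^{j-1}+\gamma a_-x_1(j-1)$ for $j\ge2$. So $0<\varepsilon_1\le2\theta/(1-\gamma)$, and $R_k^{\rm I}\ge(1-\gamma)\theta$. The last assertion follows from Theorem 5 and (4). ∎

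Every spectral measure dominated by a CVaR thus has rate $O(1/k)$. The next theorem shows that a maximum of such measures can be much slower, and that law invariance cannot be dropped from Theorem 4.

**Theorem 7.** *Let $\gamma\in(0,1)$, $L\ge2$ and $m\ge1$.*

*(a) There is a law-invariant $\chi$ with $\psi(u)\le2u$ for which $R_k^{\rm I}\asymp1/\log(k+2)$.*

*(b) There is a coherent $\chi$ lying between the expectation and CVaR at level $4/5$ for which $R_k^{\rm I}\ge\gamma(1-\gamma)/256$ for all $k$.*

*Proof.* Both parts use the same kernel.

*Step 1: the instance.* Let $d\ge16$ be a power of two and put $h=1/(4d)$. Choose a maximal family $A_0,\dots,A_J$ of subsets of $\{1,\dots,d\}$ of size $d/2$ such that $|A_l\setminus A_{l'}|\ge d/8$ for $l\ne l'$. By Hoeffding's inequality for sampling without replacement [18], a random set of size $d/2$ meets a fixed one in more than $3d/8$ points with probability at most $e^{-d/16}$. Maximality then gives $J+1\ge e^{d/16}$, as in the Gilbert–Varshamov bound.

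Take states $1,\dots,2d+2$, each with one action. For $1\le i\le d$, we call state $2i-1$ *risky*. Its transition distribution $p_i$ has mass $h$ on each of $1,\dots,2d$, mass $ih$ on $2d+1$, and mass $1/2-ih$ on $2d+2$. All other states move to $2d+2$. The column maxima sum to $1/2+1/4+1\le2$.

Once $\chi$ is specified, we choose $g(j)=v^*(j)-\gamma\chi(v^*,P(j))$, so that the optimal cost is
$$v^*(j)=2d+2-j.$$

In case (a), let $\bar\varphi(u)=2u-u^2$ and $\kappa=h^2/8$. In case (b), let $\bar\varphi(u)=u$ and $\kappa=h/4$. Put
$$\theta=\gamma\kappa d/16,\qquad \omega=(1-\gamma)\kappa/16,$$
$$c_l(i)=\omega\theta^{l+1}\mathbf 1\{i\notin A_{l+1}\}\quad(l<J),\qquad c_J(i)=0.$$
Let $\varphi_l$ be piecewise linear on the grid of step $h$. At grid points it equals $\bar\varphi$, except that we add $\kappa$ at $(2j-1)h$ for $j\in A_l$ and subtract $c_l(i)$ at $(2d+i)h$ for $1\le i\le d$.

Let $q^{l,i}$ and $\bar q^{\,i}$ be the vectors (2) built from $\varphi_l$ and $\bar\varphi$, with the distribution $p_i$ and the natural order of the states. Summation by parts gives
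$$\langle q^{l,i}-\bar q^{\,i},v\rangle=\kappa\sum_{j\in A_l}\big(v(2j-1)-v(2j)\big)-c_l(i)\big(v(2d+1)-v(2d+2)\big). \tag{13}$$
At $v=v^*$ this equals $\kappa d/2-c_l(i)\ge\kappa$. In each case we now construct one mapping $\chi$ such that, for every $d$,
$$\chi(v,p_i)=\max_{l}\langle q^{l,i},v\rangle\qquad\text{whenever }\|v-v^*\|\le\kappa/8. \tag{14}$$

*Step 2: the mapping in case (b).* Here $\bar q^{\,i}=p_i$ and $\frac34p_i\le q^{l,i}\le\frac54p_i$. Let $\mathcal P(p_i)$ be the convex hull of $p_i$ and the vectors $q^{l,i}$. For every other $p$, let $\mathcal P(p)=\{p\}$. Different values of $d$ involve different dimensions, so this is well defined. The mapping lies between the expectation and CVaR at level $4/5$. The margin $\kappa$ at $v^*$ gives (14).

*Step 3: the mapping in case (a).* The second differences of $\bar\varphi$ on the grid equal $-2h^2$, and the perturbations change them by at most $h^2/2$. The last slope of $\varphi_l$ is positive and the first is at most $2$. Thus $\varphi_l$ is a distortion bounded by $2u$.

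Let $\Phi_d=\{\varphi_0,\dots,\varphi_J\}$ and $\Phi=\{\bar\varphi\}\cup\bigcup_d\Phi_d$. This family is closed, because the finite sets $\Phi_d$ converge uniformly to $\bar\varphi$. On the instance with parameter $d$, consider
$$S(\varphi):=\chi_\varphi(v^*,p_i)-\chi_{\bar\varphi}(v^*,p_i)=\sum_{j=1}^{2d}(\varphi-\bar\varphi)(jh)+(\varphi-\bar\varphi)((2d+i)h).$$
We have seen that $S\ge\kappa$ on $\Phi_d$. We claim that $S\le0$ on $\Phi_{d'}$ for $d'\ne d$. Write $h'=1/(4d')$.

If $d'>d$, all the points in this formula are even multiples of $h'$, and $\varphi\le\bar\varphi$ at such points.

If $d'<d$, write $h'=rh$ with $r\ge2$. The last term of $S$ is nonpositive, since $\varphi\le\bar\varphi$ on $[1/2,1]$. On a cell $[u,u+h']\subset[0,1/2]$ of the coarser grid,
$$\sum_{j=1}^r(\varphi-\bar\varphi)(u+jh)\le h^2\sum_{j=1}^r\Big(\frac{r^2}8-j(r-j)\Big)=\frac{h^2r(4-r^2)}{24}\le0 .$$
This proves the claim. Every $\chi_\varphi$ is $1$-Lipschitz, and vectors within $\kappa/8$ of $v^*$ are ordered like $v^*$. Hence (14) holds.

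*Step 4: the trajectory.* We claim that for $0\le t\le J$ the error $x_t$ vanishes outside the risky states and satisfies
$$x_t(2j-1)=\gamma\omega\theta^t\,\mathbf 1\{j\notin A_t\}+z_t,\qquad z_t\ge0,\qquad\varepsilon_t\le H\omega\theta^t, \tag{15}$$
with $z_t$ independent of $j$. Choose $v_0$ of this form with $z_0=0$.

Assume (15) for some $t<J$. Then $\varepsilon_t\le\kappa/16$, so (14) holds in a neighborhood of $v_t$. By (13), up to a term independent of $l$, the value $\langle q^{l,i},v_t\rangle$ equals
$$-\kappa\gamma\omega\theta^t|A_l\setminus A_t|-c_l(i).$$
This is at least $-\omega\theta^{t+1}$ for $l=t$, and at most $-2\omega\theta^{t+1}$ for $l\ne t$. The worst-case distribution at state $2i-1$ is therefore unique and equals $q^{t,i}$. Since $c_J=0$, we have $\beta_t(2i-1)=c_t(i)$.

The next error vanishes outside the risky states and solves
$$x_{t+1}(2i-1)=\gamma c_t(i)+\gamma\langle q^{t,i},x_{t+1}\rangle .$$
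It is thus nonnegative, with norm at most $H\omega\theta^{t+1}$. The first $2d$ entries of $q^{t,i}$ do not depend on $i$, so neither does the last term. This proves (15).

It follows that $\gamma\omega\theta^t\le\varepsilon_t\le H\omega\theta^t$ for $t\le J$. Given $k$, let $d$ be the least power of two with $d\ge16\log(k+2)$. Then $k+1\le J$, and so $R_k^{\rm I}\ge(1-\gamma)\theta$. In case (b), $\theta=\gamma/256$. In case (a), $\theta=\gamma/(2048d)$, and Theorem 4 gives the matching upper bound. ∎

## 5 SNM II

SNM II is the risk-averse policy iteration of Ruszczyński [2]. Its outer iteration does not linearize the risk measure, and its rate turns out to depend on $\psi$ alone.

**Theorem 8.** *Let $\chi$ be law-invariant. On every $L$-dominated MDP, SNM II satisfies*
$$\varepsilon_{k+2}\le\big(4eH\,\psi(LmM/k)\big)^k\varepsilon_1\qquad\text{for all }k\ge1.$$
*If $L>1$ and $m\ge2$, then $R_k^{\rm II}\asymp\psi(1/k)$.*

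*Proof.* For $t\ge1$, let $w_t$ be the $\nu$-mass of the states $i$ that have an action $a$ with
$$\tfrac12(1-\gamma)\sigma_{t+1}<\Delta(i,a)\le2\gamma\sigma_t. \tag{16}$$
By Lemma 1 and (5),
$$(1-\gamma)\sigma_{t+1}\le\|b_t\|_\chi\le\tfrac12(1-\gamma)\sigma_{t+1}+2\gamma\sigma_t\,\psi(Lw_t).$$
Hence $\sigma_{t+1}\le4H\psi(Lw_t)\sigma_t$.

Fix a pair $(i,a)$ that satisfies (16) at some iteration, and let $t^*$ be the last index with $\Delta(i,a)\le2\gamma\sigma_{t^*}$. Lemma 1(d) gives $\sigma_{t+1}\le\gamma\sigma_t$. So (16) can hold at $t=t^*-1-j$, $j\ge0$, only if $4H\gamma^j>1$. Each pair therefore satisfies (16) at most $M$ times, and $\sum_tw_t\le mM$.

With $\bar w=mM/k$, (4) gives $\psi(Lw_t)\le e^{w_t/\bar w}\psi(L\bar w)$. Multiplying over $1\le t\le k$ yields $\sigma_{k+1}\le(4eH\psi(L\bar w))^k\sigma_1$. The stated bound follows from $\varepsilon_{k+2}\le\sigma_{k+1}$. Since $\psi(LmM/k)\ge1/k$ and $k^{1/(k+1)}\le2$, it also implies $R_k^{\rm II}=O(\psi(1/k))$.

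For the lower bound, put $u=\min\{1,(L-1)/2\}/k$ and $\rho=\gamma\psi(u)$. Let $s_j=\rho^{j-1}(1+2^{-j})$ for $j\ge1$. Take states $0,\dots,k+2$, with states $0$ and $1$ as in the proof of Theorem 6. Each state $j\ge2$ has two actions:

- *Stop* costs $s_j$ and moves to $0$.
- *Continue* costs $0$ and moves to $j-1$ with probability $u$, and to $0$ otherwise.

This MDP is $L$-dominated, and $v^*(j)=\rho^{j-1}$ for $j\ge1$. Start from $v_0(0)=0$ and $v_0(j)=s_j$. Since $\rho v^*(j-1)<s_j<\rho s_{j-1}$, induction shows that $v_t(j)=v^*(j)$ for $j\le t$ and $v_t(j)=s_j$ for $j>t$. Therefore $\varepsilon_{k+1}/\varepsilon_1=(\rho/2)^k$, and (4) completes the proof. ∎

The inner Newton iteration used in [1, 2] to evaluate a policy is SNM I with $m=1$. Theorems 4–7 therefore apply to it as well.

## 6 SNM III

SNM III is the Pollatschek–Avi-Itzhak iteration [19] for the game between the controller and the player who maximizes in (1). In general games this iteration can cycle [20]. Theorem 4 applies to each of its runs whose error contracts linearly. When $\gamma<1/3$, Lemma 1(b) gives the classical contraction estimate with $\lambda=2H<1$ for every run. We obtain the following characterization.

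**Corollary 9.** *Let $\gamma\in(0,1)$, $L>1$ and $m\ge2$, and let $\chi$ be law-invariant. The following statements are equivalent.*

1. *$\chi$ has the Lebesgue property.*
2. *$R^{\rm I}_k\to0$.*
3. *$R_k^{\rm II}\to0$.*

*If $\gamma<1/3$, they are also equivalent to $R_k^{\rm III}\to0$. If the Lebesgue property fails, all three rates are bounded away from zero.*

*Proof.* Sufficiency of the Lebesgue property follows from Theorem 4, with $\lambda=\gamma$ for SNM I and II and $\lambda=2H$ for SNM III.

If $\psi(0+)>0$, then $\chi$ is not the expectation. Theorems 6 and 8 bound $R_k^{\rm I}$ and $R_k^{\rm II}$ below by a positive multiple of $\psi(0+)$. The instance in Theorem 6 has one action per state, so SNM III coincides with SNM I on it. ∎

## 7 Computational Considerations

The table lists the resulting rates of SNM I for fixed $\gamma$, $m$ and $L>1$.

| Risk measure | $\psi(u)$ as $u\to0$ | $R_k^{\rm I}$ |
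|---|---|---|
| CVaR and mean–CVaR, $\zeta<1$ | $\asymp u$ | $\asymp1/k$ |
| Proportional hazard, $\varphi(u)=u^s$, $0<s<1$ | $u^s$ | $\asymp k^{-s}$ |
| Mean–semideviation of order one | $\asymp u$ | between $c/k$ and $C/\log k$ |
| Entropic value at risk | $\asymp1/\log(1/u)$ | tends to $0$, at least $c/\log k$ |
| Mixture of mean and worst case | positive limit | bounded away from $0$ |

If $R_k\asymp k^{-s}$, the worst-case relative error is $\exp(-sk\log k+O(k))$. The worst-case number of iterations needed to reduce the error by a factor $\epsilon$ is then
$$\Big(\frac1s+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0).$$
For CVaR the leading constant is $1$, whatever the values of $\zeta$, $\gamma$ and $L>1$. By Theorem 5, this count is uniform in the numbers of states and actions. Value iteration needs $\log(1/\epsilon)/\log(1/\gamma)$ iterations even with one state.

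For a spectral measure, one sort of $v_k$ gives all worst-case distributions through (2). The remaining work in an iteration of SNM I is the solution of one risk-neutral MDP.

Our constants are conservative. The results identify the order of the worst-case rate, and they do not predict the small iteration counts observed on the benchmarks of [1].

## 8 Conclusions & Future Work

On dominated MDPs with a law-invariant coherent risk measure, dimension-free superlinear convergence of SNM I and II is equivalent to the Lebesgue property. For spectral measures other than the expectation, the rate is the distortion function evaluated at $1/k$, up to constant factors. For general law-invariant measures with bounded dual densities, the worst rate of SNM I is of order $1/\log k$.

Two questions remain open here. The first is the exact rate of SNM I for particular nonspectral measures, such as mean–semideviation and entropic value at risk. The second is whether a safeguarded version of SNM III satisfies Corollary 9 for $\gamma\ge1/3$.
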